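# Approximate Counterfactual Transportability: Optimal Rates and Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of transportability decides when a counterfactual in a target population can be computed exactly from studies run elsewhere. It treats each mechanism as either identical across populations or arbitrarily different, and it does not say what accuracy is possible once exact transport fails. We study this quantitative problem. The analyst may bound arbitrary linear contrasts of each mechanism across domains, which covers selection diagrams, bounded shifts, smooth trends and synthetic controls. For every causal diagram, every collection of observational and experimental sources, and every bounded rational function of counterfactual probabilities, we determine the width of the identified set and the smallest possible estimation error. Both are determined up to factors that depend on neither the bounds nor the sample sizes, and the lower bounds hold at every generic interior model. The answer is the value of an explicit least-squares problem whose weights come from a fractional packing of the confounders. Its solution is a rate-optimal transport formula, which can be accurate to a higher order than any single source.

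## 1. Introduction

Questions about mediation, blame and harm are counterfactual, and they are often asked about a population in which the relevant experiment was never run. Transportability (Pearl & Bareinboim, 2011) studies when data from other populations can answer them. Complete algorithms are known for causal effects (Lee et al., 2020; Correa & Bareinboim, 2020) and for counterfactuals (Correa et al., 2022). The last of these splits a query into counterfactual factors, one for each confounded component. It succeeds when each factor is identifiable in a source that shares *all* the mechanisms of that component with the target.

Such a source is often missing, although the analyst may know that the sources are close to the target and to one another. One then wants to know how accurately the counterfactual can be determined, and by what formula.

Existing work answers parts of this question. Bounds under exact invariances can be computed by numerical optimization (Zhang et al., 2022; Jalaldoust et al., 2024), and Felekis et al. (2026) approach transport through maps between whole causal models. Bounded violations of invariance have been analyzed for particular designs, including panel comparisons (Manski & Pepper, 2018; Rambachan & Roth, 2023) and the generalization of trial results (Asiaee et al., 2026; Boyarsky et al., 2026). To our knowledge, the attainable accuracy has not been characterized for general diagrams.

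**Example 1.1 (Training across regions and years).** A randomized training program $X$ affects certification $Z$, occupation $W$ and employment $Y$. Both $Z$ and $W$ affect $Y$, and unmeasured ability confounds $Z$ with $W$. The mechanism of $Z$ depends on the year, that of $W$ depends on the region, and that of $Y$ is invariant. The target is the South this year. Trials were run in the North this year ($\pi^1$), the South last year ($\pi^2$) and the North last year ($\pi^3$).

The natural direct effect requires $P^*(Y_{x',Z_x,W_x}=y)$. This is not transportable, because no source shares both $Z$ and $W$ with the target. Suppose that each of these mechanisms shifts by at most $\varepsilon$ at every level of ability. Treating one source as the target can then cause an error of order $\varepsilon$, whereas

$$\sum_{z,w}P^1(y\mid x',z,w)\,\big[P^1(z,w\mid x)+P^2(z,w\mid x)-P^3(z,w\mid x)\big]\tag{1}$$

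has error of order $\varepsilon^2$. Our results show that no method achieves a better order. If we know only that each shift affects a fraction $\varepsilon$ of people, no method beats order $\varepsilon$. In the analogous design with three shifting mechanisms and one confounder for each pair, the optimal order under this weaker assumption is $\varepsilon^{3/2}$. ■

We solve the general problem, with two main contributions.

1. **Quantitative characterization.** We define an explicit number $\beta$ and prove that it gives, up to constants, the width of the identified set and the optimal estimation error (Theorem 4.1). For counterfactual events, $\beta$ is obtained from the factors of the event in the graph (Theorem 4.2). The criterion of Correa et al. (2022) is the condition $\beta=0$ for exact invariances and infinite samples.
2. **Optimal formulas.** We give an algorithm that returns a formula attaining this rate (Theorem 5.1). The formula is linear in the sources within each component and multiplicative across components. When shifts are bounded uniformly over the confounders, the algorithm runs in polynomial time.

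Several tools are borrowed. The duality between linear estimators and hardest perturbations is that of optimal recovery (Donoho, 1994). Our weights come from the inequality of Finner (1992), and we show their tightness with product sets, as Atserias et al. (2013) do for database joins. Our coordinates are modeled on those of Drton & Richardson (2008) and Evans & Richardson (2019). Our perturbations build on the parity models of Shpitser & Pearl (2006) and the tangent-space argument of Evans (2018). The main new step is Lemma 4.1, which moves one coordinate of the model across domains while keeping all others exactly fixed and respecting every bound.

Section 2 introduces the coordinates and Section 3 the assumptions. Section 4 gives the characterization, Section 5 the algorithm, and Section 6 the conclusions. Proofs are in the appendices.

### 1.1. Preliminaries

Every observed variable takes finitely many values, and at least two. We use recursive structural causal models (SCMs) with independent exogenous variables. Each observed variable $V$ has parents $Pa(V)$, a private noise, and a set $\mathbf U_V$ of *confounders* with unrestricted state spaces. The diagram lists the confounders explicitly. A diagram with bidirected edges is read as having one confounder for each maximal bidirected clique.

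A nonempty set of variables is *connected* if its members are linked to one another, within the set, through shared confounders. The maximal connected subsets of a set are its *c-components*. A *sink* of $B$ is a member with no child in $B$. The sets *reachable* from a connected set $B$ are $B$ and those obtained from it by repeatedly deleting a sink and taking a c-component.

We write $|\cdot|$ for the $\ell^1$ norm of an array.

## 2. Structural Causal Models and Counterfactual Coordinates

Fixing the exogenous variables turns the mechanism of $V$ into a *response function* from values of $Pa(V)$ to values of $V$ (Balke & Pearl, 1994). Let $\mathcal R_V$ be the set of these functions. The *kernel* $k_V(\cdot\mid\mathbf u_V)$ is the distribution of the response function given the confounders. The joint law of the response functions of a set $B$ is

$$\mu_B=E\bigotimes_{V\in B}k_V(\cdot\mid\mathbf U_V).$$

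It factorizes over the c-components of $B$. Every counterfactual probability, nested or not, is linear in $\mu=\mu_{\mathbf V}$.

For an array $\nu$ on $\prod_{V\in B}\mathcal R_V$, define a function of the values of $B$ and its parents by

$$(Q_B\nu)(x)=\sum_r\nu(r)\prod_{V\in B}\mathbf 1\big[r_V(x_{Pa(V)})=x_V\big].$$

Then $Q[B]=Q_B\mu_B$ is the c-factor of Tian & Pearl (2002), the distribution of $B$ when all other variables are set by intervention.

**Definition 2.1 (Parts).** For a connected set $B$, let

- $\mathcal T_B$ be the space of arrays on $\prod_{V\in B}\mathcal R_V$ that sum to zero along each coordinate;
- $\mathcal Z_B$ be the space of functions of $B$ and its parents that sum to zero over the values of each sink of $B$;
- $\mathcal N_B=\mathcal T_B\cap\ker Q_B$.

Let $\Psi_B\nu$ be the pair formed by the orthogonal projections of $Q_B\nu$ on $\mathcal Z_B$ and of $\nu$ on $\mathcal N_B$. Write $\Psi_B\mu_B=(\theta_B,\rho_B)$. We call $\theta_B$ the *experimental part* of $B$ and $\rho_B$ its *cross-world part*. ■

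The parts serve as coordinates for the counterfactual law.

**Lemma 2.1 (Coordinates).** *Let $B$ be connected.*

*(a) $\Psi_B$ restricts to a bijection $\mathcal T_B\to\mathcal Z_B\times\mathcal N_B$. We denote its inverse by $\Psi_B^{-1}$.*

*(b) $\mu_B-\Psi_B^{-1}(\theta_B,\rho_B)$ is a polynomial in the parts of the connected proper subsets of $B$.*

*(c) $Q[B]$ is a polynomial in the experimental parts of the sets reachable from $B$.*

**Definition 2.2 (Query).** A *query* $q$ is a ratio of polynomials in $\mu$ that is bounded on the SCMs where its denominator is nonzero. By Lemma 2.1 it equals a rational function $F$ of the parts. A part $\xi$ is *essential* if $\nabla_\xi F\not\equiv0$. A law $\mu$ is *regular* if $q$ is defined at $\mu$ and $\nabla_\xi F\ne0$ there for every essential $\xi$. ■

Queries include conditional counterfactual probabilities and contrasts such as the natural direct effect. No nonzero polynomial in the parts vanishes on all SCMs (Lemma B.2). Hence $F$ is unique, and regularity fails only on a proper algebraic subset of the laws.

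## 3. Graded Discrepancies Across Domains

There is a target $\pi^*$ and there are sources $\pi^1,\dots,\pi^m$. A source may replace the mechanism of a variable by one with different arguments, provided that its diagram $\mathcal G^a$ stays acyclic. We regard the replacement as a new *vertex*. Domain $a$ thus uses a set $\mathbf V^a$ of vertices, one for each variable, and $\mathbf V^*=\mathbf V$. A randomized experiment is a replacement by a vertex without confounders.

A *model* consists of laws for the confounders and a kernel $k_V^a$ for every vertex and every domain. Kernels of vertices that a domain does not use affect no data. Giving the confounders the same law in all domains loses no generality: each is a domain-dependent function of a uniform variable, and that function can be absorbed into the kernels.

Source $a$ supplies $n_a$ independent samples from $P^a=Q^a[\mathbf V^a]$. We write $n_a=\infty$ when the distribution is known. We also allow *simulators*, which supply samples from $\mu^a_{\mathbf V^a}$ and so give access to all their counterfactuals.

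Fix $p\in[1,\infty]$. For a function $g$ from values of $\mathbf U_V$ to $\mathbb R^{\mathcal R_V}$, let $\|g\|$ be the $L^p$ norm of $|g(\mathbf U_V)|$.

**Definition 3.1 (Tolerance).** A *tolerance* at a vertex $V$ is a pair $(\gamma,\varepsilon)\in\mathbb R^m\times[0,\infty)$. It asserts that

$$\Big\|\sum_{a=1}^m\gamma_a\,(k_V^a-k_V^*)\Big\|\le\varepsilon .$$

Each vertex carries at most $L$ tolerances. ■

**Example 3.1 (Tolerances).** A *pairwise* tolerance states that $\|k^a_V-k^b_V\|\le\varepsilon$. For $\varepsilon=0$ this is the usual assertion $V\notin\Delta^{a,b}$. Data from the target, and several experiments in one population, are entered as sources tied by such equalities. For $p=1$, a pairwise tolerance says that the two mechanisms can be coupled to agree on all but a fraction $\varepsilon/2$ of units. For $p=\infty$, it bounds the shift at every value of the confounders. Other choices of $\gamma$ bound the second differences of a mechanism over time, or its distance from a weighted average of the sources. ■

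**Definition 3.2 (Identified set).** The *identified set* at a model $\mathcal M$ is the set of target values of $q$ over all models that satisfy the tolerances and have the same source distributions as $\mathcal M$. ■

A constant is *structural* if it depends only on $m$, $L$, the diagrams and the value sets. In particular, it does not depend on any $\gamma$, $\varepsilon$ or $n_a$. The symbols $\lesssim$ and $\asymp$ hide structural constants unless we say otherwise.

**Definition 3.3 (Eligible sources).** An ordinary source $a$ is *eligible* for $\theta_C$ if $C$ is reachable from a c-component of $\mathcal G^a$. A simulator $a$ is eligible for both parts of every connected $C\subseteq\mathbf V^a$. We write $I(\xi)$ for the set of sources eligible for a part $\xi$. ■

**Lemma 3.1 (Information in a source).** *The distribution of a source is a polynomial in its own values of the parts for which it is eligible. Conversely, each of these parts is a smooth function of that distribution, wherever the distribution is positive.*

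We next describe how much the parts can vary between domains. Let $E_V\subseteq\mathbb R^m$ be the orthogonal complement of the vectors $\gamma$ of the tolerances at $V$ with $\varepsilon=0$. On $E_V$, the other tolerances at $V$ define the quadratic form

$$z\cdot z+\sum_{\varepsilon>0}(\gamma\cdot z/\varepsilon)^2.\tag{2}$$

Let $\varphi_{V,1},\varphi_{V,2},\dots$ be an orthonormal eigenbasis, with eigenvalues $\sigma_{V,i}^{-2}$, so that $0<\sigma_{V,i}\le1$. We regard $\varphi_{V,i}$ as a function of the domain, with $\varphi_{V,i}(*)=0$. It is a pattern in which the mechanism of $V$ may vary, and $\sigma_{V,i}$ is the permitted size of that variation. We also put $\varphi_{V,0}\equiv1$ and $\sigma_{V,0}=1$.

**Definition 3.4 (Interaction weights).** For a set of vertices $B$ and an index $\alpha=(\alpha_V)_{V\in B}$, let

$$\varphi_\alpha(a)=\prod_{V\in B}\varphi_{V,\alpha_V}(a),\qquad w(\alpha)=\min_y\prod_{V\in B}\sigma_{V,\alpha_V}^{\,y_V}.$$

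The minimum is over *packings*: vectors $y\in[0,1]^B$ whose sum over the children of each confounder is at most $p$. A family $(F^a)$ of arrays or numbers, indexed by all domains, is *controlled on $B$ with constant $K$* if

$$F^a=\sum_\alpha\varphi_\alpha(a)F_\alpha\qquad\text{with}\qquad|F_\alpha|\le Kw(\alpha).\qquad■$$

**Lemma 3.2 (Variation across domains).** *In every model satisfying the tolerances, and for every set of vertices $B$, the family $(\mu_B^a)$ is controlled on $B$ with constant $(2\sqrt m+L)^{|B|}$.*

## 4. Approximate Counterfactual Transportability

Lemma 3.2 suggests estimating a part of the target by a linear combination of its values in the eligible sources. The following quantity balances the bias and variance of that combination.

**Definition 4.1 (Transport error).** For a part $\xi$ of a connected set $C\subseteq\mathbf V$, let

$$\beta(\xi)^2=\min_{\lambda\in\mathbb R^{I(\xi)}}\ \sum_\alpha w(\alpha)^2\Big(\varphi_\alpha(*)-\sum_a\lambda_a\varphi_\alpha(a)\Big)^2+\sum_a\frac{\lambda_a^2}{n_a},\tag{3}$$

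where $\alpha$ ranges over the indices on $C$. Let $\beta(q)$ be the largest $\beta(\xi)$ over the essential parts of $q$, or $0$ if there are none. We write $\beta_\infty$ for the value when every $n_a$ is infinite. ■

Taking $\lambda=0$ shows that $\beta(\xi)\le1$, with equality if no source is eligible.

The corresponding estimator $\hat q$ has three steps. For each essential $\xi$, compute the plug-in estimates $\hat\xi^a$ in the eligible sources. Combine them as $\sum_a\lambda_a\hat\xi^a$, using a minimizer of (3). Substitute the results in $F$. Each $\hat\xi^a$, and the final value, is truncated to a fixed box containing all its possible true values, and is set to $0$ if undefined.

Other estimators might exploit nonlinear relations, other components or ineligible sources. The next lemma shows that these cannot improve the rate. Call a model *$\eta$-interior* if all entries of its kernels are at least $\eta>0$ and it satisfies every tolerance with $\varepsilon/2$ in place of $\varepsilon$. Such models exist for all tolerances, since all domains may have the same kernels.

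**Lemma 4.1 (Moving one part).** *Let $\mathcal M$ be $\eta$-interior and let $C\subseteq\mathbf V$ be connected. Let $e\in\mathcal Z_C\times\mathcal N_C$ have $|e|\le1$, and let the numbers $\psi(a)$ be controlled on $C$ with constant $1$. There is $t_0>0$, depending only on $\eta$ and the structure, such that for every $|t|\le t_0$ some model $\mathcal M_t$ has these properties:*

*(i) it satisfies the tolerances, and its kernel entries are at least $\eta/2$;*

*(ii) in each domain $a$, the pair $(\theta_C^a,\rho_C^a)$ differs from that of $\mathcal M$ by $t\psi(a)e$;*

*(iii) in each domain, the parts of all other connected sets are those of $\mathcal M$.*

**Theorem 4.1 (Optimal rate).** *Let $\mathcal M$ satisfy the tolerances and have positive source distributions. Let $q$ be a query with target value $q^*$.*

*(a) The identified set lies in $[q^*-K\beta_\infty(q),\ q^*+K\beta_\infty(q)]$, and $E|\hat q-q^*|\le K\beta(q)$. Here $K$ depends only on the structure, on $q$, and on positive lower bounds for the source probabilities and the absolute value of the denominator of $q$.*

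*(b) Suppose also that $\mathcal M$ is $\eta$-interior and $\mu^*$ is regular. Then the identified set contains $[q^*-c\beta_\infty(q),\ q^*+c\beta_\infty(q)]$. Moreover, there is a model $\mathcal M'$ satisfying the tolerances such that every estimator has expected absolute error at least $c\beta(q)$ under $\mathcal M$ or under $\mathcal M'$. Here $c>0$ depends only on the structure, $q$, $\eta$ and $\mu^*$.*

The model $\mathcal M'$ has kernel entries at least $\eta/2$ and a denominator at least half as large as that of $\mathcal M$. Part (a) therefore applies to both models with a common constant. The constants are uniform over all tolerances and sample sizes, even when these lie at very different scales.

### 4.1. Counterfactual Events

For the probability of an event, the parts that determine $\beta$ can be read from the diagram.

Unfolding the structural equations writes a counterfactual variable, nested or not, as a *term* $V(t_1,\dots,t_j)$. There is one argument for each parent, and it is a constant or a term for that parent. An *event* is a conjunction of equations "term = value". To simplify it, whenever the left side of one equation occurs inside the left side of another, replace that occurrence by its value. Repeat as long as possible and drop duplicates. If some term is assigned two values, the event is impossible, and we exclude this case.

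The *cells* of the event are the distinct terms and subterms that remain, excluding constants. A cell is *pinned* if it is a left side and *free* otherwise. The *symbols* of a variable are its free cells and its constants that occur in the event. Every argument of a cell is a symbol. The *output* of a cell is its assigned value if it is pinned, and the cell itself if it is free.

The *factors* of the event are the c-components of the set of variables that have cells. Summing over the values of the free cells gives the counterfactual factorization

$$P^*(\text{event})=\sum\ \prod_{C}\mu_C^*(\text{each cell of }C\text{ maps its arguments to its output}).\tag{4}$$

**Definition 4.2 (Consistent factor).** A factor $C$ is *consistent* if no variable has two different symbols among the arguments and outputs of the cells of $C$. Let $\xi_C=\theta_C$ if $C$ is consistent, and $\xi_C=\rho_C$ otherwise. ■

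This is the consistency condition used by Correa et al. (2022), with summation indices treated as distinct symbols.

**Theorem 4.2 (Graphical form).** *Let $q$ be the probability of an event. Suppose that all its factors are consistent, or that every variable has more values than symbols. Then $\beta(q)=\max_C\beta(\xi_C)$, where $C$ ranges over the factors.*

The condition on values excludes identities such as $P(Y_x=y,X=x')=P(Y_x=y)-P(y,x)$, which holds for binary $X$. Theorem 4.1 covers those cases too, and needs no such condition.

### 4.2. Exact and Higher-Order Transport

Throughout this subsection, $\xi$ is a part of a connected set $C$.

**Corollary 4.1 (Exact invariances).** *Suppose all tolerances are pairwise with $\varepsilon=0$. Then $\beta_\infty(\xi)=0$ if and only if some eligible source is equated with the target, directly or through a chain of equalities, at every vertex of $C$.*

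Together with Theorem 4.2, this recovers the criterion of Correa et al. (2022). Theorem 4.1 adds that when the criterion fails, the query is undetermined at *every* regular interior model.

**Corollary 4.2 (Comparisons with the target only).** *Suppose the only tolerances are $\|k_V^a-k_V^*\|\le\varepsilon_{V,a}\le1$, and put $\varepsilon_{V,a}=1$ where none is stated. If $I(\xi)\ne\emptyset$, then*

$$\beta_\infty(\xi)\asymp\min_{a\in I(\xi)}\ \max_{V\in C}\varepsilon_{V,a}.$$

In this case the nearest source is already rate-optimal. Comparisons *between sources* change the answer, although by Corollary 4.1 they add nothing to exact transport.

**Corollary 4.3 (Higher orders).** *Let $0<\varepsilon\le1$.*

*(a) Suppose each vertex of $C$ has two versions, the target's and a shifted one within $\varepsilon$ of it. Suppose the sources realize the $2^{|C|}-1$ combinations other than the target's, and all are eligible. Then $\beta_\infty(\xi)\asymp\varepsilon^{\kappa}$, where $\kappa$ is the maximum of $\sum_Vy_V$ over packings of $C$. For $p=1$, every rational $\kappa\ge1$ occurs.*

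*(b) Suppose all tolerances are pairwise, and each bound is $0$ or at least $\varepsilon$. Then either $\beta_\infty(\xi)=0$ or $\beta_\infty(\xi)\gtrsim\varepsilon^{\lfloor\log_2(m+1)\rfloor}$. The design in (a) attains this order for $p=\infty$.*

Part (a) gives the rates in Example 1.1. Two mechanisms with a common confounder have $\kappa=\min(2,p)$. For three mechanisms and $p=1$, one common confounder gives $\kappa=1$, and three pairwise confounders give $\kappa=3/2$. These last two diagrams have the same bidirected edges and the same exact theory, but different rates.

**Example 4.1 (Linear drift).** Let $p=\infty$. Suppose each mechanism in $C$ drifts linearly in time with slope at most $\varepsilon\le1$. The target is at time $0$, and $m$ eligible sources are at distinct nonzero times. Then $\mu_C$ is a polynomial in time of degree at most $|C|$, so Lagrange extrapolation is exact if $m>|C|$. If $m\le|C|$, it cancels all terms of degree below $m$, giving $\beta_\infty\lesssim\varepsilon^m$. Applying (8) below to the degree-$m$ polynomial that vanishes at the source times gives $\beta_\infty\gtrsim\varepsilon^m$. The constants here also depend on the times. ■

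## 5. A Rate-Optimal Algorithm for Counterfactual Transportability

Problem (3) is a linear system with Gram matrix

$$G_C(a,b)=\sum_\alpha w(\alpha)^2\varphi_\alpha(a)\varphi_\alpha(b).$$

This sum has at most $(m+1)^{|C|}$ terms, and each weight is given by a linear program. If no confounder has more than $p$ children in $C$, and in particular if $p=\infty$, then $y\equiv1$ is a packing and the sum factorizes:

$$G_C(a,b)=\prod_{V\in C}\big(1+\Sigma_V(a,b)\big),\qquad\Sigma_V=\sum_{i\ge1}\sigma_{V,i}^2\,\varphi_{V,i}\varphi_{V,i}^{\top}.\tag{5}$$

The matrix $\Sigma_V$ is the inverse of the form (2) on $E_V$, extended by zero.

**Algorithm 1** GRADEDTR

*Input:* an event, the diagrams, the tolerances and the sample sizes.
*Output:* a transport formula and the square of its error rate.

1. Simplify the event. If it is impossible, return $(0,0)$.
2. For each factor $C$:
   - test consistency and find $I=I(\xi_C)$;
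   - solve $\big(G_C+\operatorname{diag}(1/n_a)\big)\lambda_C=\mathbf 1$ on the rows and columns in $I$;
   - set $b_C=1-\sum_{a\in I}\lambda_{C,a}$.
3. In (4), replace each target factor by the $\lambda_C$-weighted sum of its plug-in estimates from the sources in $I(\xi_C)$. Truncate the estimates and their weighted sum to $[0,1]$.
4. Return this formula and $\max_Cb_C$.

**Theorem 5.1 (Optimality of GRADEDTR).** *Under the hypothesis of Theorem 4.2, the number returned is $\beta(q)^2$, and the formula satisfies the error bound of Theorem 4.1(a). It is therefore rate-optimal at every regular interior model. For $p=\infty$ and rational input, the algorithm runs in polynomial time.*

The running time is that of writing down the formula. As with exact identification formulas, evaluating its outer sum may take longer.

## 6. Conclusions

We determined the order of the best possible accuracy for transporting a counterfactual when mechanisms are only approximately invariant (Theorems 4.1 and 4.2), and gave a formula that attains it (Theorem 5.1). It suffices to extrapolate each factor linearly from the sources in which it is identifiable. The rate depends on two things that play no role in exact transport: comparisons between sources, and which confounders are shared by which mechanisms.

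The results have limits. The constants are not sharp and grow quickly with the size of the problem. At irregular or boundary models, the identified set may be smaller than $\beta_\infty$ suggests. Tolerances compare only mechanisms with the same arguments, so they do not express that an edge or a confounder is weak.

## References

- Asiaee, A., Pal, S., Beck, C., and Huling, J. D. Sharp bounds for treatment effect generalization under outcome distribution shift. arXiv:2602.09595, 2026.
- Atserias, A., Grohe, M., and Marx, D. Size bounds and query plans for relational joins. *SIAM Journal on Computing*, 42, 2013.
- Balke, A. and Pearl, J. Counterfactual probabilities: Computational methods, bounds and applications. *UAI*, 1994.
- Boyarsky, A., Egami, N., and Namkoong, H. A sensitivity framework for assessing external validity. arXiv:2611.16242, 2026.
- Correa, J. D. and Bareinboim, E. General transportability of soft interventions: Completeness results. *NeurIPS*, 2020.
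- Correa, J. D., Lee, S., and Bareinboim, E. Counterfactual transportability: A formal approach. *ICML*, 2022.
- Donoho, D. L. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.
- Drton, M. and Richardson, T. S. Binary models for marginal independence. *Journal of the Royal Statistical Society B*, 70, 2008.
- Evans, R. J. Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2018.
- Evans, R. J. and Richardson, T. S. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 25, 2019.
- Felekis, Y., Giampouras, P., Zennaro, F. M., and Damoulas, T. Generalised transportability via causal abstractions. arXiv:2608.15645, 2026.
- Finner, H. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1992.
- Jalaldoust, K., Bellot, A., and Bareinboim, E. Partial transportability for domain generalization. *NeurIPS*, 2024.
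- Lee, S., Correa, J. D., and Bareinboim, E. Generalized transportability: Synthesis of experiments from heterogeneous domains. *AAAI*, 2020.
- Manski, C. F. and Pepper, J. V. How do right-to-carry laws affect crime rates? Coping with ambiguity using bounded-variation assumptions. *Review of Economics and Statistics*, 100, 2018.
- Pearl, J. and Bareinboim, E. Transportability of causal and statistical relations: A formal approach. *AAAI*, 2011.
- Rambachan, A. and Roth, J. A more credible approach to parallel trends. *Review of Economic Studies*, 90, 2023.
- Shpitser, I. and Pearl, J. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.
- Tian, J. and Pearl, J. On the testable implications of causal models with hidden variables. *UAI*, 2002.
- Zhang, J., Tian, J., and Bareinboim, E. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.

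## A. Coordinates and Their Variation

**Proof of Lemma 2.1.** (a) Summing $Q_B\nu$ over the values of a sink $V$ marginalizes $\nu$ over $r_V$. Hence $Q_B\mathcal T_B\subseteq\mathcal Z_B$.

For the reverse inclusion, consider differences of point masses at two response functions that disagree at one input. Their images span all functions $g_V(x_V,x_{Pa(V)})$ with zero sum over $x_V$. Taking tensor products, $Q_B\mathcal T_B$ contains every product $\prod_{V\in B}g_V$ of such functions.

The space $\mathcal Z_B$ is spanned by products $\prod_Wf_W(x_W)$, over $B$ and its parents, in which $f_W$ has zero sum whenever $W$ is a sink. We distribute these factors among the $g_V$. A sink keeps its own factor. A parent outside $B$ passes its factor to one of its children in $B$. For a non-sink $W\in B$, choose a nowhere-zero function $c_W(x_W)$ with zero sum; then $W$ keeps $c_W$ and passes $f_W/c_W$ to a child in $B$. Each resulting $g_V$ has zero sum over $x_V$, so $Q_B\mathcal T_B=\mathcal Z_B$.

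The kernel of this surjection is $\mathcal N_B$, on which the second component of $\Psi_B$ is the identity. This proves (a).

(b) The linear map $\nu\mapsto\nu-\Psi_B^{-1}\Psi_B\nu$ vanishes on $\mathcal T_B$. That space is the kernel of the map sending $\nu$ to its marginals on the sets $B\setminus\{V\}$. So $\mu_B-\Psi_B^{-1}\Psi_B\mu_B$ is linear in the laws $\mu_{B\setminus\{V\}}$. Factorize these over c-components and use induction, with $\mu_\emptyset=1$.

(c) Let $A_V$ denote averaging over $x_V$. The projection on $\mathcal Z_B$ is the product of the commuting operators $1-A_V$ over the sinks. Therefore $Q[B]-\theta_B$ is linear in the functions $A_VQ[B]$, each a constant multiple of $Q[B\setminus\{V\}]$. Factorize these and use induction. □

**Proof of Lemma 3.1.** The first claim follows from factorization over c-components and Lemma 2.1(b, c). The converse is immediate for a simulator.

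For an ordinary source, we use two facts from Tian & Pearl (2002). Summing $Q[S]$ over a sink $V$ gives $Q[S\setminus\{V\}]$. If $Q[S]$ is positive, the c-factor of each c-component of $S$ is a product of ratios of sums of $Q[S]$. Hence $Q^a[C]$, and with it $\theta^a_C$, is smooth in a positive $P^a$ whenever $C$ is reachable from a c-component. □

**Proof of Lemma 3.2.** Evaluating (2) at an eigenvector, and using the definition of $E_V$ when $\varepsilon=0$, gives

$$\sigma_{V,i}\,|\gamma\cdot\varphi_{V,i}|\le\varepsilon\qquad\text{for all }i\ge1\text{ and all tolerances at }V.\tag{6}$$

Fix $V$ and drop it from the notation. Let $z=(k^a-k^*)_{a=1}^m$. Almost surely, $z$ lies in $E_V$ at every response function. Put $D_0=k^*$ and $D_i=\varphi_i\cdot z$ for $i\ge1$. Then $k^a=\sum_{i\ge0}\varphi_i(a)D_i$, and $|D_i|\le2\sqrt m$ pointwise. For $i\ge1$, the eigenvalue equation gives

$$\sigma_i^{-1}D_i=\sigma_iD_i+\sum_{\varepsilon>0}\frac{\sigma_i\,\gamma\cdot\varphi_i}{\varepsilon}\cdot\frac{\gamma\cdot z}{\varepsilon}.$$

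By (6) and the tolerances, $\|D_i\|\le K_0\sigma_i$ with $K_0=2\sqrt m+L$. This also holds for $i=0$.

Multiplying out gives $\mu_B^a=\sum_\alpha\varphi_\alpha(a)\,E\bigotimes_VD_{V,\alpha_V}$. Finner's inequality states that if each $f_V$ depends only on $\mathbf U_V$, and exponents $s_V\in[1,\infty]$ satisfy $\sum_{V:\,U\in\mathbf U_V}1/s_V\le1$ for every confounder $U$, then

$$E\prod_V|f_V|\le\prod_V\|f_V\|_{L^{s_V}}.$$

Apply it with $f_V=|D_{V,\alpha_V}|$ and $s_V=p/y_V$, where $y$ is a packing. Interpolation between $L^p$ and $L^\infty$ bounds the factor of $V$ by $K_0\sigma_{V,\alpha_V}^{y_V}$. Minimizing over $y$ proves the lemma. □

## B. Optimal Rates

### B.1. Moving One Part

**Proof of Lemma 4.1.** A *block* is a connected subset of some $\mathbf V^a$, the target included, that contains $C$. Let $\mathbf V^+$ be the set of all vertices. We first find the required change in the response laws, and then build a model that has them.

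*Step 1: the corrections.* Define $h_B^a\in\mathcal T_B$ for each block by induction on its size. Put $h_C^a=\psi(a)\Psi_C^{-1}e$, and for $B\ne C$ put

$$h_B^a=-\Psi_B^{-1}\Psi_B\sum_{\text{blocks }B'\subsetneq B}h_{B'}^a\otimes\mu^a_{B\setminus B'}.$$

Consider the arrays

$$\tilde\mu^a=\mu^a_{\mathbf V^+}+t\sum_{\text{blocks }B}h_B^a\otimes\mu^a_{\mathbf V^+\setminus B}.\tag{7}$$

Since $h_B^a$ sums to zero along each coordinate, the marginal of (7) on a set $S$ is

$$\mu_S^a+t\sum_{\text{blocks }B\subseteq S}h_B^a\otimes\mu^a_{S\setminus B}.$$

If $S\not\supseteq C$, the sum is empty. If $S=C$, then $\Psi_S$ maps it to $\psi(a)e$. If $S$ is any other block, $\Psi_S$ maps it to $0$ by the definition of $h_S^a$. So any model with the laws (7) satisfies (ii) and (iii).

*Step 2: the corrections are controlled.* A packing of a disjoint union restricts to a packing of each piece. Hence $w(\alpha,\alpha')\ge w(\alpha)w(\alpha')$ for indices on disjoint sets. The tensor product of families controlled on disjoint sets is therefore controlled on their union. Sums and fixed linear maps also preserve control. By Lemma 3.2 and induction, each $(h_B^a)$ is controlled on $B$ with a structural constant.

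Now expand the coefficients in a product basis of $\mathcal T_B$. This gives terms $j=1,\dots,J$, with $J$ bounded by a structural constant, such that

$$h_B^a=\sum_{j:\,B_j=B}s_j\,\varphi_{\alpha_j}(a)\bigotimes_{V\in B}g_{j,V},\qquad|s_j|\le K_1w(\alpha_j).$$

Here $K_1$ is structural, and each $g_{j,V}$ is a difference of two point masses on $\mathcal R_V$.

*Step 3: the model.* Fix a term $j$ and write $\sigma_V=\sigma_{V,(\alpha_j)_V}$. The number $\log(1/w(\alpha_j))$ is the maximum of $\sum_Vy_V\log(1/\sigma_V)$ over packings. Exponentiating an optimal solution of the dual linear program gives numbers $\omega_U,\tau_V\in(0,1]$, for $V\in B_j$ and the confounders $U$ of $B_j$, with

$$\tau_V\prod_{U\in\mathbf U_V}\omega_U^{1/p}\le\sigma_V,\qquad\prod_U\omega_U\prod_V\tau_V=w(\alpha_j).$$

For $p=\infty$, take $\omega_U=1$ and $\tau_V=\sigma_V$.

Append to each such $U$ a flag that equals $1$ with probability $\omega_U$ and $0$ otherwise. Choose a spanning tree of $B_j$ whose edges join vertices sharing a confounder. For each tree edge, append a uniform random sign to a confounder shared by its ends. All flags and signs, for all $j$, are independent of one another and of the original confounders.

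For $V\in B_j$, let $\zeta_{j,V}$ be the product of $\tau_V$, the $j$-flags of $\mathbf U_V$, and the $j$-signs of the tree edges at $V$. It depends only on the enlarged confounders of $V$. It satisfies $|\zeta_{j,V}|\le1$, and its $L^p$ norm is at most $\sigma_V$.

Put $c_0=\eta/(4J)$ and $t_0=c_0^{|\mathbf V|}/K_1$. For $|t|\le t_0$, we can choose numbers $c_{j,V}\in[-c_0,c_0]$ with $\prod_{V\in B_j}c_{j,V}=ts_j/w(\alpha_j)$. Define $\mathcal M_t$ by

$$\tilde k_V^a=k_V^a+\sum_{j:\,V\in B_j}c_{j,V}\,\varphi_{V,(\alpha_j)_V}(a)\,\zeta_{j,V}\,g_{j,V}.$$

*Step 4: verification.* The added vector has zero sum, and its entries are at most $Jc_0=\eta/4$ in absolute value. So $\tilde k_V^a$ is a kernel with entries at least $\eta/2$.

Consider a tolerance $(\gamma,\varepsilon)$ at $V$. A term with $(\alpha_j)_V=0$ is the same in all domains and adds nothing to the contrast. A term with $(\alpha_j)_V=i\ge1$ adds norm at most $2c_0\sigma_{V,i}|\gamma\cdot\varphi_{V,i}|$, which is at most $2c_0\varepsilon$ by (6). The total addition is at most $\varepsilon/2$. Since $\mathcal M$ is interior, (i) follows.

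Finally, expand $E\bigotimes_V\tilde k_V^a$, so that each vertex chooses either $k_V^a$ or one term $j$. If the vertices choosing $j$ form a nonempty proper subset of $B_j$, the sign of some tree edge appears exactly once, and the expectation is zero. Two terms cannot both be chosen by their whole blocks, because all blocks contain $C$. What remains is $\mu^a_{\mathbf V^+}$ and, for each $j$, the contribution

$$\Big(\prod_Vc_{j,V}\Big)\,w(\alpha_j)\,\varphi_{\alpha_j}(a)\,\Big(\bigotimes_{V\in B_j}g_{j,V}\Big)\otimes\mu^a_{\mathbf V^+\setminus B_j}.$$

These contributions add up to (7). □

A replacement vertex without confounders lies in no block, so its kernel is not changed. The lower bounds therefore also hold when the experimental policies are known.

### B.2. Duality and Genericity

**Lemma B.1 (Hardest pattern).** *Let $\xi$ be a part of $C$, let $I=I(\xi)$, and suppose $\beta=\beta(\xi)>0$. There are numbers $\psi(a)$, controlled on $C$ with constant $1$, such that*

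$$\psi(*)=\beta,\qquad\psi(a)=0\ \text{ for }a\in I\text{ with }n_a=\infty,\qquad\sum_{a\in I,\ n_a<\infty}n_a\psi(a)^2\le1.$$

*Conversely, whatever the value of $\beta$, every $\psi=\sum_\alpha c_\alpha\varphi_\alpha$ that vanishes on $I$ satisfies*

$$|\psi(*)|\le\beta_\infty(\xi)\Big(\sum_\alpha c_\alpha^2/w(\alpha)^2\Big)^{1/2}.\tag{8}$$

*Proof.* Let $\lambda$ minimize (3), and put $r_\alpha=\varphi_\alpha(*)-\sum_a\lambda_a\varphi_\alpha(a)$. Since $\varphi_\alpha(*)=\mathbf 1[\alpha=0]$ and $w(0)=1$, the objective equals

$$1-2\sum_a\lambda_a+\lambda^\top\big(G_C+\operatorname{diag}(1/n_a)\big)\lambda.$$

Its normal equations are those of Algorithm 1. They give

$$\beta^2=1-\sum_a\lambda_a=r_0,\qquad\sum_\alpha w(\alpha)^2r_\alpha\varphi_\alpha(a)=\lambda_a/n_a\quad(a\in I).\tag{9}$$

Set $\psi=\beta^{-1}\sum_\alpha w(\alpha)^2r_\alpha\varphi_\alpha$. By (3), $w(\alpha)|r_\alpha|\le\beta$, so $\psi$ is controlled with constant $1$. The other properties follow from (9) and from $\sum_a\lambda_a^2/n_a\le\beta^2$.

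For the converse, use the minimizer for infinite samples. Then $\psi(*)=\sum_\alpha c_\alpha r_\alpha$, and (8) follows by Cauchy–Schwarz. □

**Lemma B.2.** *A polynomial in the parts that vanishes on all SCMs with the target's diagram is zero.*

*Proof.* Apply Lemma 4.1 with no tolerances and $\psi\equiv1$. It shows that every partial derivative of the polynomial vanishes at every SCM whose kernels are bounded away from zero. These SCMs are dense, by mixing each kernel with the uniform one, so the derivatives vanish on all SCMs. By induction on the degree they are zero polynomials. The polynomial is then constant, and hence zero. □

### B.3. The Main Theorems

**Proof of Theorem 4.1.** (a) Let $\xi$ be an essential part of a set $C$, with $\lambda$ and $r_\alpha$ as above. Since $\xi$ is linear in $\mu_C$, Lemma 3.2 gives

$$\Big|\xi^*-\sum_a\lambda_a\xi^a\Big|\lesssim\sum_\alpha w(\alpha)|r_\alpha|\lesssim\beta(\xi)\tag{10}$$

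in every model that satisfies the tolerances.

We use an elementary fact. If a bounded function $f$ is Lipschitz near $x_0$, then $|f(x)-f(x_0)|\le K|x-x_0|$ throughout its domain.

Take infinite samples first. By Lemma 3.1, two models with the same source distributions have the same $\sum_a\lambda_a\xi^a$. By (10), their essential target parts differ by $O(\beta_\infty(q))$. The query is bounded, and $F$ is Lipschitz near the parts of $\mathcal M$. The elementary fact gives the bound on the identified set.

For finite samples, the empirical distribution of source $a$ has expected error $O(n_a^{-1/2})$. By Lemma 3.1 and the elementary fact, so does $\hat\xi^a$. Also $\sum_a|\lambda_a|n_a^{-1/2}\le\sqrt m\,\beta(\xi)$. Together with (10), this bounds the expected error of each estimated part by $O(\beta(q))$. Applying the elementary fact to the truncation of $F$ completes (a).

(b) Assume $\beta=\beta(q)>0$, since otherwise there is nothing to prove. Let $\xi$ be an essential part attaining it. By regularity, there is a unit direction $e$ within this part along which $F$ has nonzero derivative at the target. On some fixed segment in that direction, the derivative stays bounded away from zero, and the denominator of $q$ keeps at least half its absolute value. There are finitely many parts, so these bounds depend only on $q$, $\mu^*$ and the structure.

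Take $\psi$ from Lemma B.1 and $\mathcal M_t$ from Lemma 4.1. In the target, only $\xi$ moves, and it moves by $t\beta e$. Since $\beta\le1$, there are constants $t_1,c_1>0$ such that $q(\mathcal M_t)$ is continuous and monotone on $[-t_1,t_1]$, with

$$|q(\mathcal M_t)-q^*|\ge c_1|t|\beta.$$

By Lemma 3.1, an ineligible source has the same distribution under $\mathcal M_t$ as under $\mathcal M$. So does an eligible source with $n_a=\infty$, because $\psi(a)=0$. Running this argument with all samples infinite gives the interval inside the identified set.

For finite samples, the distribution of an eligible source moves by $O(|t\psi(a)|)$, and its probabilities under $\mathcal M$ are at least $\eta^{|\mathbf V|}$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the divergence between the laws of the entire sample is at most

$$K_2t^2\sum_{a\in I(\xi),\ n_a<\infty}n_a\psi(a)^2\le K_2t^2,$$

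where $K_2$ depends only on $\eta$ and the structure. Fix $t\in(0,t_1]$ with $K_2t^2\le1/2$ and put $\mathcal M'=\mathcal M_t$. By Pinsker's inequality, the two sample laws are within total variation $1/2$. The expected errors of any estimator under the two models therefore sum to at least $\frac12|q(\mathcal M')-q^*|\ge\frac12c_1t\beta$. □

**Proof of Theorem 4.2.** *Upper bound.* A consistent factor $C$ enters (4) only through entries of $Q[C]$. By Lemma 2.1(c), it involves only the parts $\theta_B$ with $B$ reachable from $C$. By Lemma 2.1(b), an inconsistent factor involves only parts of subsets of $C$.

In both cases, every part $\xi$ involved belongs to some $B\subseteq C$ and satisfies $I(\xi)\supseteq I(\xi_C)$. Padding an index with zeros changes neither $\varphi_\alpha$ nor $w(\alpha)$, so the objective (3) for $B$ is a sub-sum of that for $C$. Thus $\beta(\xi)\le\beta(\xi_C)$.

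*Lower bound.* It suffices to show that each $\xi_C$ is essential. We give every free cell a reference value, and choose a value $\bot_V$ for each variable.

- If all factors are consistent, each variable has at most one cell. Choose the reference values arbitrarily, and let $\bot_V$ differ from the output of the cell of $V$.
- Otherwise, give the free cells of each variable distinct values not mentioned in the event, and let $\bot_V$ be a further unused value.

Let $r_V$ map the reference arguments of each cell of $V$ to its reference output, and all other inputs to $\bot_V$. This is well defined, since distinct cells of $V$ have distinct reference arguments. For a set $S$ of cells, let $r^S$ be obtained from $r$ by changing the outputs at the cells in $S$ to $\bot$.

The event holds under $r^S$ exactly when $S$ is empty. It holds under $r$ by construction. If $S\ne\emptyset$, a cell of $S$ with no proper subterm in $S$ evaluates to $\bot$. A cell with an argument cell that evaluates to $\bot$ receives an input that is not a reference input, so it also evaluates to $\bot$. Every free cell is an argument of another cell, so some pinned cell evaluates to $\bot$ and the event fails.

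Fix a factor $C$. Let $h=\sum_S(-1)^{|S|}\delta_{r^S_C}$, where $S$ ranges over the sets of cells of $C$. This is a tensor product of zero-sum vectors $h_V$, so $h\in\mathcal T_C$. By Lemma 2.1(b), moving the parts of $C$ along $\Psi_Ch$ moves $\mu_C$ along $h$ and leaves the laws of the other factors fixed. At the deterministic SCM $r$, the derivative of (4) in this direction is $1$, by the previous paragraph. Hence $\theta_C$ or $\rho_C$ is essential.

If $C$ is consistent, then $\rho_C$ is not involved in (4), so $\theta_C$ is essential.

If $C$ is inconsistent, we show that $Q_Ch=\prod_VQ_{\{V\}}h_V$ is zero. The direction $\Psi_Ch$ then moves only $\rho_C$, which must be essential. If some $V\in C$ has two cells, then $Q_{\{V\}}h_V=0$: at any input, the terms cancel in pairs on toggling a cell with a different reference input. If every $V\in C$ has one cell, with reference arguments $i_V$ and output $o_V$, then

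$$(Q_Ch)(x)=\prod_{V\in C}\mathbf 1[x_{Pa(V)}=i_V]\,\big(\mathbf 1[x_V=o_V]-\mathbf 1[x_V=\bot_V]\big).$$

Some variable $W$ has two symbols in the factor, and at least one of them is an argument. A nonzero product requires $x_W$ to equal the value of that argument. It also requires $x_W$ to equal the value of the other symbol or $\bot_W$. These three values are distinct, so the product vanishes. □

## C. Consequences and Algorithm

For pairwise tolerances, let $x_V(a)=0$ if domain $a$ is linked to the target by a chain of equalities at $V$, and $x_V(a)=1$ otherwise. Then $x_V\in E_V$. Write $x_A=\prod_{V\in A}x_V$ and $\psi_0=\prod_{V\in C}(1-x_V)$. Both lie in the span of the $\varphi_\alpha$, and $\psi_0(*)=1$.

**Proof of Corollary 4.1.** If an eligible source $a$ has $x_V(a)=0$ throughout $C$, then $\varphi_\alpha(a)=\varphi_\alpha(*)$ for all $\alpha$. Putting weight $1$ on $a$ gives $\beta_\infty=0$. If there is no such source, then $\psi_0$ vanishes on $I(\xi)$, and (8) gives $\beta_\infty>0$. □

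**Proof of Corollary 4.2.** The form (2) is diagonal. Its eigenvectors are the indicators of the sources with $\varepsilon_{V,a}>0$, and $\sigma_{V,a}\asymp\varepsilon_{V,a}$. Let $d_a=\max_{V\in C}\varepsilon_{V,a}$.

With weight $1$ on source $a$, a residual is nonzero only if $\alpha\ne0$ and all nonzero entries of $\alpha$ equal $a$. Such an index has $w(\alpha)\lesssim d_a$, because the indicator of one vertex is a packing. This proves the upper bound.

For the lower bound, keep only the indices with at most one nonzero entry. The objective is then at least a structural constant times $(1-\sum_a\lambda_a)^2+\sum_a\lambda_a^2d_a^2$. Either $\sum_a\lambda_a\le1/2$ or some $\lambda_a\ge1/(2m)$, so this is $\gtrsim\min_ad_a^2$. □

**Proof of Corollary 4.3.** (a) Here $E_V$ is spanned by $x_V$, and $\sigma_{V,1}\asymp\varepsilon$. Up to structural scalars, the $\varphi_\alpha$ are the monomials $x_A$ with $A\subseteq C$, and these are linearly independent on the $2^{|C|}$ domains. The smallest weight is that of $x_C$, which has order $\varepsilon^\kappa$.

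Applying (8) to $\psi_0$ gives $\beta_\infty\gtrsim\varepsilon^\kappa$. The pattern of Lemma B.1 vanishes at all sources, so it equals $\beta_\infty\psi_0$. Control of its top coefficient gives $\beta_\infty\lesssim\varepsilon^\kappa$.

For $p=1$, take $|C|=s$, no directed edges, and one confounder for each $t$-element subset of $C$, where $2\le t\le s$. Averaging the packing constraints gives $\kappa\le s/t$, and $y\equiv1/t$ attains this value.

(b) Suppose $\beta_\infty>0$. As in the proof of Corollary 4.1, $\psi_0$ vanishes on $I(\xi)$.

If $2^{|A|}>m+1$, the monomials $x_{A'}$ with $A'\subseteq A$ are linearly dependent on the $m+1$ domains. Take a dependence, let $A_0$ be a maximal set occurring in it, and multiply by $x_{A\setminus A_0}$. Since $x_V^2=x_V$, this expresses $x_A$ through monomials of lower degree. Hence $\psi_0$ is a combination of monomials of degree at most $d=\lfloor\log_2(m+1)\rfloor$. The coefficients are structurally bounded, since there are finitely many possible arrays $(x_V(a))$.

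Every $\sigma_{V,i}$ is at least $(1+2L/\varepsilon^2)^{-1/2}$, and $w(\alpha)\ge\prod_V\sigma_{V,\alpha_V}$. All indices in this expansion of $\psi_0$ therefore have $w(\alpha)\gtrsim\varepsilon^d$. Now apply (8). □

**Proof of Theorem 5.1.** By (9), $b_C=\beta(\xi_C)^2$, and Theorem 4.2 identifies the maximum as $\beta(q)^2$.

Each factor in (4) is linear in $\mu_C$. By the proof of Lemma 3.1, it is a smooth function of the distribution of every source in $I(\xi_C)$. The proof of Theorem 4.1(a) therefore bounds its expected error by $O(\beta(\xi_C))$. The polynomial (4) is Lipschitz when its factors lie in $[0,1]$, which gives the error bound.

For the running time, store the event with shared subterms. Each simplification step removes a link between cells, so simplification takes polynomial time.

To test whether $C$ is reachable in a source, start from the c-component containing $C$, if there is one. Repeatedly delete a sink outside $C$ and keep the c-component containing $C$. If this reaches $C$, the source is eligible. Suppose it stops at $T\ne C$. Then $T$ is connected, and each vertex of $T\setminus C$ has a child in $T$. No sequence of operations that retains $C$ can remove a first vertex of $T$, so $C$ is not reachable.

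Finally, let the columns of $N$ be a rational basis of $E_V$, and let $H$ be the matrix of (2). Then $\Sigma_V=N(N^\top HN)^{-1}N^\top$. By (5), all remaining steps are entrywise products and linear algebra over the rationals. □
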